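# On the Generic Failure of the Recursive Saddle Point Method with Capital and Discrete Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner and Pavoni (2004) show that the recursive saddle point method can generate wrong policies when the utility possibility frontier has a linear piece. In their examples the method still finds the right value. We show that with capital and discrete choices linear pieces become the rule, and the right value is lost. We assume one agent, finitely many actions and shocks, Lipschitz data, interiority, and two non-recurrence conditions. Linear capital accumulation meets the last two for all but countably many depreciation rates and initial stocks. For every discount factor and almost every perturbation of the principal's return, almost every binding promise to the agent lies on a linear piece of the computed frontier, and no feasible plan without lotteries attains the computed value there. Without shocks, the binding promises at which the value is right have Hausdorff dimension zero. With shocks their dimension can be arbitrarily close to one.

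**Keywords:** Recursive saddle point, recursive contracts, duality gap, lotteries.

**JEL code:** C61, C63, D86.

## 1 Introduction

The method of Marcet and Marimon (1999, 2019) (henceforth MM) solves problems with forward-looking constraints by carrying welfare weights as state variables. Messner and Pavoni (2004) (henceforth MP) point out its weakness. A weight that supports a linear piece of the utility possibility frontier does not identify the promise made to the agent, and so the method can produce infeasible or suboptimal plans.

Something survives in both of the examples of MP: the computed value is correct. This holds even in their nonconcave example, where the method selects only the transfers zero and one. As MP remark, the timing of such transfers can do the work of a lottery. Their examples have no physical state, however, while one of their main concerns is default with capital accumulation.

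In this paper we ask how far their result can be strengthened once capital is present. We study a principal who faces one agent and chooses among finitely many actions. Under the assumptions of Section 2, and for almost every perturbation of her return, we obtain three conclusions. First, linear pieces cover almost all of the downward sloping part of the computed frontier. Second, the true frontier lies strictly below the computed one at almost every point of that part. Third, without shocks the two meet there only on a set of Hausdorff dimension zero. None of this depends on the discount factor. We also show that an explicit and arbitrarily small capital effect turns the two-action version of the MP example from one in which the value is always right into one in which it is almost never right.

Much has been learned since MP. Cole and Kubler (2012), Marcet and Marimon (2019) and Marimon and Werner (2021) explain how to select policies at a linear piece. Pavoni, Sleet and Messner (2018) study the recursive dual problem, whose value can exceed the true one. Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2026) connect the functional equation with problems that allow lotteries, and the latter give examples with a strict gap. There are also well known conditions under which lotteries are unnecessary: patience in the absence of a state (Sorin, 1986; Fudenberg and Maskin, 1991), or atomless uncertainty (Feinberg and Piunovskiy, 2019). To our knowledge, it has not been shown that the gap is present almost everywhere in a general class of infinite horizon problems. Discreteness alone does not imply it. There is a continuum of plans, and we give a two-action problem whose frontier is a parabola.

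Two ideas in the proof come from elsewhere. Bernard and Contreras (2008) bound the number of minimizing measures throughout a generic finite dimensional family of Lagrangian systems, and Lemma 2 is a statement of the same type. The compactness argument in Lemma 3 follows Bowen's (1971) bound on entropy in terms of fibres.

Section 2 states the problem. Section 3 proves the main result, and Section 4 examines its limits. Section 5 concludes. The appendix returns to the example of MP.

## 2 The Problem

Actions lie in a finite set $A$. Shocks follow a Markov chain on a finite set $S$ with transition probabilities $\pi(s'|s)$. Capital lies in a compact set $K\subset\mathbb R^d$. A plan chooses $a_t$ as a function of $(s_0,\dots,s_t)$. Given $(k_0,s_0)$, $\beta\in(0,1)$ and a promise $w$, the principal solves

$$V(w)=\max\ P_0=E_0\sum_{t\ge0}\beta^t r(k_t,s_t,a_t)\tag{1a}$$

$$\text{s.t.}\quad k_{t+1}=F(k_t,s_t,a_t),\tag{1b}$$

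$$U_t=E_t\sum_{n\ge0}\beta^n u(a_{t+n})\ \ge\ g(k_t,s_t)\quad\text{for all }t,\text{ almost surely},\tag{1c}$$

$$U_0\ge w.\tag{1d}$$

The functions $F:K\times S\times A\to K$, $r$ and $g$ are Lipschitz in $k$. We call a plan *feasible* if it satisfies (1b) and (1c). The largest possible promise is $\bar w=\max_a u(a)/(1-\beta)$.

A level $k'$ is *reachable* from $k$ if some finite string of shock-action pairs, possibly empty, leads from $k$ to $k'$. The pair $(s,a)$ is an *exit* at $k$ if $k$ is not reachable from $F(k,s,a)$. We call the map $F(\cdot,s,a)$ the *investment* made by $a$ under $s$. Different actions may make the same investment. We assume:

**A1.** $g(k,s)<u(a)+\beta\bar w$ for all $k,s,a$.

**A2.** For each $(k,s)$, all actions $a$ such that $(s,a)$ is not an exit at $k$ make the same investment.

**A3.** For each $k$, only finitely many strings lead from $k_0$ to $k$.

A1 says that the agent can be compensated for any single period. It makes the agent's favorite plan feasible, so by compactness (1) has a solution for every $w\le\bar w$.

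A2 and A3 exclude exact coincidences. To see how mild they are, let $F=\delta k+i(s,a)$ with $0<\delta<1$. If A2 fails, two strings $v,v'$ with different first investments lead from some $k$ back to $k$. Comparing the concatenations $vv'$ and $v'v$ shows that $\delta$ is a root of a nonzero polynomial whose coefficients are differences of values of $i$. Only countably many $\delta$ qualify. If A3 fails, strings of lengths $t\ne t'$ lead from $k_0$ to the same level. Then $(\delta^t-\delta^{t'})k_0$ lies in a countable set, so for given $\delta$ only countably many $k_0$ qualify.

It remains to say what we mean by almost every perturbation. Fix functions $\varphi_1,\varphi_2,\dots$ on $K\times S\times A$ whose span is dense in the continuous functions, and whose sup norms and Lipschitz constants are summable. Scaled monomials in $k$, multiplied by indicators of $(s,a)$, will do. Replace $r$ by

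$$r_\theta=r+\sum_j\theta_j\varphi_j ,$$

where the $\theta_j$ are independent and uniform on $[-1,1]$. The perturbation can be as small as we like. It is drawn once and is known to both parties. This notion of genericity is in the spirit of Hunt, Sauer and Yorke (1992).

## 3 Characterizing the frontier obtained with the MM approach

Normalize the principal's weight to one and let $\mu\ge0$ be the agent's weight. With the order of operations used by MP, the functional equation is

$$
\begin{aligned}
W(k,s,\mu)&=\max_{a\in A}G_a(k,s,\mu),\\
G_a(k,s,\mu)&=\inf_{\gamma\ge0}\big\{Q_a(k,s,\mu+\gamma)-\gamma g(k,s)\big\},\\
Q_a(k,s,\mu)&=r_\theta(k,s,a)+\mu u(a)+\beta\sum_{s'}\pi(s'|s)\,W(F(k,s,a),s',\mu).
\end{aligned}\tag{2}
$$

Let $\Lambda$ be a Lipschitz constant of $F$, and fix $\alpha\in(0,1]$ with $\beta\Lambda^\alpha<1$.

**Lemma 1.** *Under A1, equation (2) has a unique solution such that $W-\mu\bar w$ is bounded. It has the following properties.*

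*(a) $W$ and $G_a$ are convex in $\mu$, with slopes between $\min u/(1-\beta)$ and $\bar w$. For some $\nu=\nu(k,s,a)\ge0$, $G_a$ is affine with slope $g(k,s)$ on $[0,\nu]$ and equals $Q_a$ on $[\nu,\infty)$. Its right derivative is $\max\{g,Q_a'\}$.*

*(b) $W$ and $G_a$ are continuous in $(k,\mu,\theta)$, and are $\alpha$-Hölder in $k$ uniformly in $(\mu,\theta)$.*

*(c) Every feasible plan from $(k,s)$ satisfies $P_0+\mu U_0\le W(k,s,\mu)$.*

**Proof.** Subtract $\max u$ from $u$, $\bar w$ from $g$, and $\mu\bar w$ from $W$. This leaves (2) unchanged, so we may assume $\max u=\bar w=0$. By A1, $u-g\ge\eta$ for some $\eta>0$. Let $R$ bound $|r_\theta|$ for all $\theta$.

The right side of (2) defines a monotone operator $\mathcal T$. Taking $\gamma=0$ for an upper bound and an action with $u=0$ for a lower bound gives $\|\mathcal TW\|\le R+\beta\|W\|$. It is a $\beta$-contraction on bounded functions, which gives existence and uniqueness. All iterates starting from zero are bounded by $R/(1-\beta)$. For these, and for their limit, the infimum can be restricted to $\gamma\le\Gamma=2R/((1-\beta)\eta)$.

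If $W$ is convex in $\mu$, then $Q_a(k,s,x)-xg(k,s)$ is convex in $x$ and tends to infinity. Taking $\nu$ to be a minimizer gives the stated form of $G_a$. Hence $\mathcal T$ preserves convexity and the bounds on slopes, which proves (a).

If $W$ has Hölder constant $H$ in $k$, then $G_a$ and $\mathcal TW$ have constant at most $C+\beta\Lambda^\alpha H$. Here $C$ depends only on $\Gamma$, $K$ and the Lipschitz bounds for $r_\theta$ and $g$. The fixed point also depends continuously on $r_\theta$ in the sup norm. This proves (b).

Finally, a feasible plan with first action $a$ satisfies, for every $\gamma\ge0$,

$$P_0+\mu U_0\le P_0+\mu U_0+\gamma(U_0-g)=r_\theta+(\mu+\gamma)u(a)-\gamma g+\beta E_0\big[P_1+(\mu+\gamma)U_1\big],\tag{3}$$

where $P_1$ is the principal's continuation payoff. So the bounded function $\widehat W=\sup(P_0+\mu U_0)$, with the supremum over feasible plans, satisfies $\widehat W\le\mathcal T\widehat W$. Iterating gives (c). $\square$

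The value which the method assigns to the promise $w$ is

$$V^{MM}(w)=\inf_{\mu\ge0}\{W(k_0,s_0,\mu)-\mu w\}\ \ge\ V(w).$$

Let $w_0$ be the right derivative of $W(k_0,s_0,\cdot)$ at zero. The slope of this function tends to $\bar w$. Each $w\in(w_0,\bar w)$ is therefore a subgradient at some $\mu>0$, and that $\mu$ attains the infimum. We call these the *binding* promises.

**Proposition 1.** *Assume A1–A3. For almost every $\theta$ the following hold.*

*(i) Lebesgue almost every binding promise is a subgradient of $W(k_0,s_0,\cdot)$ at a kink, and so lies on a linear piece of $V^{MM}$.*

*(ii) $V(w)<V^{MM}(w)$ for Lebesgue almost every binding promise.*

*(iii) If there are no shocks, the binding promises with $V(w)=V^{MM}(w)$ form a set of Hausdorff dimension zero.*

The proof rests on two lemmas. The first says that no weight produces many ties. Call a level $k$ *tied at $\mu$* if $G_a(k,s,\mu)=G_{a'}(k,s,\mu)$ for some $s$ and some $a\ne a'$ such that $(s,a)$ is an exit at $k$. Fix an integer $m>(d+1)/\alpha$.

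**Lemma 2.** *Assume A1. For almost every $\theta$, the following holds for all $k\in K$ and $\mu\ge0$. Among the levels that are reachable from $k$ and tied at $\mu$, one cannot find $m$ of which no two are mutually reachable.*

**Proof.** *Step 1: patterns.* A pattern consists of strings $v_i$, shocks $s_i$ and actions $a_i\ne a_i'$, for $i=1,\dots,m$. There are countably many patterns. Fix one, let $k^i$ be the level to which $v_i$ leads from $k$, and set

$$\Delta_i(k,\mu,\theta)=G_{a_i}(k^i,s_i,\mu)-G_{a_i'}(k^i,s_i,\mu).$$

Call $k$ *regular* if each $(s_i,a_i)$ is an exit at $k^i$ and $k^j$ is not reachable from $k^i$ when $j<i$. Levels of which no two are mutually reachable can always be numbered in this way. It suffices to show that, almost surely, $\Delta=(\Delta_1,\dots,\Delta_m)$ has no zero with $k$ regular.

*Step 2: the effect of changing the return.* For a bounded function $\psi$, let $\|\psi\|_k$ be the supremum of $\sum_t\beta^t|\psi(k_t,s_t,a_t)|$ over all sequences of shock-action pairs starting from $k$. By induction on the iterates of $\mathcal T$, adding $\psi$ to the return changes $W(k,s,\mu)$ by at most $\|\psi\|_k$. It therefore changes $G_a(k,s,\mu)$ by $\psi(k,s,a)$, up to an error of at most $\beta\|\psi\|_{F(k,s,a)}$. So the absolute change in $\Delta_i$ is at least

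$$J_i(k,\psi)=\big|\psi(k^i,s_i,a_i)-\psi(k^i,s_i,a_i')\big|-\beta\|\psi\|_{F(k^i,s_i,a_i)}-\beta\|\psi\|_{F(k^i,s_i,a_i')}.$$

This bound does not depend on $\mu$ or $\theta$.

*Step 3: the $m$ ties can be moved independently.* Fix a regular $\hat k$, and let $\chi_j$ be the indicator of the corresponding triple $(k^j,s_j,a_j)$. Since the triple is an exit, any path uses it at most once. A path from $F(k^i,s_i,a_i)$ can use it only if $j>i$. A path from $F(k^i,s_i,a_i')$ can use it only if $j\ge i$. Hence for $\zeta\in\mathbb R^m$,

$$J_i\Big(\hat k,\sum_j\zeta_j\chi_j\Big)\ \ge\ (1-\beta)|\zeta_i|-2\sum_{j>i}|\zeta_j|.$$

The right side is positive when $i$ is the last index with $\zeta_i\ne0$. By continuity and homogeneity, its maximum over $i$ is at least $3c|\zeta|$ for some $c>0$.

Only finitely many triples can occur within $H$ steps of $k^1,\dots,k^m$. By density there are finite linear combinations $\psi_j$ of the $\varphi$'s such that $|\psi_j|\le2$ everywhere and $|\psi_j-\chi_j|\le\epsilon$ on those triples. Replacing the $\chi_j$ by the $\psi_j$ changes $J_i$ by at most $C(\epsilon+\beta^H)|\zeta|$, where $C$ depends only on $m$ and $\beta$. Choose $H$ and $\epsilon$ to make this at most $c|\zeta|$.

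The function $J_i(k,\sum_j\zeta_j\psi_j)$ is continuous in $(k,\zeta)$ and homogeneous in $\zeta$. So $\hat k$ has a compact neighborhood $N$ in $K$ on which

$$\max_iJ_i\Big(k,\sum_j\zeta_j\psi_j\Big)\ge c|\zeta|\quad\text{for all }\zeta.\tag{4}$$

In particular, the coefficient vectors $z_1,\dots,z_m$ of $\psi_1,\dots,\psi_m$ are linearly independent.

*Step 4: counting dimensions.* Fix an integer $M$. Let $\Theta'$ be the set of $\theta$ such that $\Delta(p,\theta)=0$ for some $p=(k,\mu)\in N\times[0,M]$. It is compact by Lemma 1(b). Suppose that $\theta$ and $\theta'=\theta+\sum_j\zeta_jz_j$ belong to $\Theta'$, with zeros at $p$ and $p'$. By (4) and Lemma 1,

$$c|\zeta|\le|\Delta(p,\theta')-\Delta(p,\theta)|=|\Delta(p,\theta')-\Delta(p',\theta')|\le C'|p-p'|^\alpha .$$

Thus $\Theta'$ meets each translate of the span of $z_1,\dots,z_m$ in an $\alpha$-Hölder image of a subset of $\mathbb R^{d+1}$. Such an image has dimension at most $(d+1)/\alpha<m$. The $z_j$ involve only finitely many coordinates, so Fubini's theorem shows that $\Theta'$ has probability zero.

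Countably many of the neighborhoods $N$ cover the regular points. A union over these, over $M$ and over patterns completes the proof. $\square$

From now on $\theta$ is fixed, and we use only that it satisfies the conclusion of Lemma 2. Given an initial level and shocks $s_0,\dots,s_{T-1}$, call a string of $T$ actions *$\mu$-maximizing* if $G_{a_t}(k_t,s_t,\mu)=W(k_t,s_t,\mu)$ at each date. The weight is held constant here. We use the same term for the string of investments which these actions make.

**Lemma 3.** *Assume A1 and A2. For all $M,\epsilon>0$ there is a constant $C$ with the following property. For every initial level, every $T$ and every string of $T$ shocks, at most $Ce^{\epsilon T}$ investment strings are $\mu$-maximizing for some $\mu\in[0,M]$.*

**Proof.** First fix $\mu$. Along a $\mu$-maximizing string, call a date a *departure* if the maximizing actions at that date make more than one investment and the chosen action is an exit. The levels at departures are tied at $\mu$, and an earlier one is not reachable from a later one. So there are fewer than $m$ departures. At any other date, either only one investment is maximizing or the chosen one is the unique investment in A2. The string is thus determined by its departure dates and the actions taken at them. This leaves at most $(1+|A|T)^m$ investment strings.

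Now choose $H$ with $(1+|A|H)^m\le e^{\epsilon H}$. An action string of length $H$ which is not maximizing at $(k,\mu)$ is not maximizing nearby, by continuity. There are finitely many action and shock strings of that length. So each $(k,\mu)$ has a neighborhood on which, for any given shocks, at most $e^{\epsilon H}$ investment strings of length $H$ are maximizing in total.

Take a Lebesgue number of this cover of $K\times[0,M]$, and divide $[0,M]$ into finitely many intervals $I$ shorter than it. Each set $\{k\}\times I$ lies in one of the neighborhoods. Past investments determine the current level. Therefore, as $\mu$ ranges over $I$, each maximizing investment string has at most $e^{\epsilon H}$ extensions over the next $H$ dates. This gives at most $e^{\epsilon(T+H)}$ strings of length $T$ for each $I$. $\square$

**Proof of Proposition 1.** Let $\ell=(\max u-\min u)/(1-\beta)$.

*Part (i).* For a convex function $f$ of $\mu$, let $D_f$ be the atomless part of the Stieltjes measure $df'$ on $(0,\infty)$. For a Borel set $E$, $D_f(E)$ is the Lebesgue measure of

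$$\{f'(\mu):\mu\in E,\ f\text{ is differentiable at }\mu\}.$$

The measure $D_f$ is additive in $f$ and vanishes for affine $f$. Moreover, suppose that $h\le f$ is convex and $h=f$ on $E$. At a point of $E$ where $f$ is differentiable, $h$ is differentiable with the same derivative. Hence $D_f(E)\le D_h(E)$.

Write $D_{k,s}$ for the measure associated with $W(k,s,\cdot)$. Partition $E$ into Borel sets $E_a$ such that $W=G_a$ on $E_a$. The last observation and Lemma 1(a) give

$$D_{k,s}(E)\le\sum_aD_{G_a}(E_a)\le\sum_aD_{Q_a}(E_a)=\beta\sum_{s'}\pi(s'|s)\sum_aD_{F(k,s,a),s'}(E_a).$$

The sets $E_a$ are disjoint, so the terms of actions that make the same investment combine into one.

Apply this inequality $T$ times, starting with $E=(0,M]$. For each history of shocks, the only nonzero terms belong to investment strings that are $\mu$-maximizing for some $\mu\le M$. Each measure has total mass at most $\ell$. Lemma 3 yields

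$$D_{k_0,s_0}((0,M])\le\ell\,C\,(\beta e^\epsilon)^T.$$

Choose $\epsilon$ with $\beta e^\epsilon<1$, and let $T$ and then $M$ tend to infinity. We obtain $D_{k_0,s_0}=0$. So the slopes of $W(k_0,s_0,\cdot)$ at its points of differentiability form a null set, which proves (i).

*Part (ii).* Call a feasible plan *tight at $\mu$* if it attains equality in Lemma 1(c). Let $w$ be a subgradient at $\mu>0$, and suppose that $V(w)=V^{MM}(w)$. An optimal plan has $P_0=W-\mu w$ and $U_0\ge w$. By Lemma 1(c) it is tight at $\mu$ and has $U_0=w$.

Consider any plan that is tight at $\mu$, with first action $a$, and let $\gamma$ attain the infimum defining $G_a$. The right side of (3) is at most $G_a\le W$, so all these inequalities are equalities. In particular $G_a=W$. If $Q_a=G_a$, we can take $\gamma=0$, and the continuation plans are almost surely tight at $\mu$. If $Q_a>G_a$, then $\gamma>0$, and so $U_0=g$.

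Let $\tau\le\infty$ be the first date at which the chosen action has $Q_a>G_a$ at the weight $\mu$. By induction the plan is $\mu$-maximizing up to and including $\tau$, and

$$U_0=E_0\Big[\sum_{t<\tau}\beta^tu(a_t)+\mathbf 1_{\{\tau<\infty\}}\beta^\tau g(k_\tau,s_\tau)\Big].\tag{5}$$

By A3, no nonempty string leads from a level reachable from $k_0$ back to that level. At such levels every pair is an exit, and no two distinct ones are mutually reachable. Lemma 2 shows that fewer than $m$ of them are tied at $\mu$. By A3 again, none of the tied levels can occur after some date $T$. After $T$ the maximizing action at $\mu$ is unique, so (5) is determined by the finitely many choices made up to $T$.

Thus the plans that are tight at a given $\mu$ deliver only finitely many values of $U_0$. A convex function has at most countably many kinks. Together with (i), this proves (ii).

*Part (iii).* Without shocks, (5) takes only countably many values with $\tau<\infty$. It remains to consider plans that are $\mu$-maximizing forever, for some $\mu\le M$.

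Fix an investment string of length $T$. If $a$ and $a'$ make the same investment and $u(a)\ge u(a')$, then $Q_a'\ge Q_{a'}'$. By Lemma 1(a), $G_a-G_{a'}$ is nondecreasing in $\mu$, so its sign changes at most twice. There are at most $T|A|^2$ such differences along the string. Their vector of signs therefore takes at most $2T|A|^2+1$ values as $\mu$ varies.

The signs determine the best actions among those making the prescribed investments. These actions are unique except at fewer than $m$ dates. By Lemma 3, the plans under consideration begin with at most

$$Ce^{\epsilon T}|A|^m(2T|A|^2+1)$$

different action strings of length $T$. Each string confines $U_0$ to an interval of length $\ell\beta^T$. The resulting set of promises has dimension at most $\epsilon/\ln(1/\beta)$. Let $\epsilon$ tend to zero and take the union over integers $M$. $\square$

Interchanging the maximum and the infimum in (2) does not help. That operator is also a monotone contraction and dominates $\mathcal T$. Its fixed point is at least $W$, so every strict gap in Proposition 1 persists.

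## 4 Discussion

### 4.1 Why does time fail to convexify the frontier?

In the nonconcave example of MP, one weight makes the planner indifferent between paying and not paying. Since there is no physical state, the same tie returns in every period. It generates exponentially many plans, and with enough patience their payoffs fill a line segment.

With capital, ties at different dates are different equations. Lemma 2 says that a single weight can generically solve only boundedly many of them. Each linear piece then contains only finitely many attainable points. One might hope that varying the weight would restore the missing promises, as it does on a strictly concave frontier. Lemma 3 excludes this, because all weights in a bounded range together generate only subexponentially many investment strings.

It is therefore no reassurance that $W$ is differentiable at almost every weight. The weight is chosen to support a promise, and almost every binding promise selects a kink. If lotteries are allowed, so that (2) computes the relevant value (Shen, Kübler and Zhou, 2026), the result has a second reading. At almost every binding promise lotteries are strictly beneficial, and the weight alone does not identify the promise.

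### 4.2 The role of shocks and of genericity

Part (iii) does not extend to problems with shocks. In fact, no bound below one on the dimension holds for the whole class.

**Proposition 2.** *For every $\beta$ there is a problem with two actions and two shocks, satisfying A1–A3, with the following property. After any perturbation of $r$ whose sup norm and Lipschitz constant are at most $1/4$, the binding promises with $V=V^{MM}$ have Hausdorff dimension at least $\rho=\ln2/\ln(2/\beta)$.*

**Proof.** Let $A=S=\{0,1\}$, with independent fair shocks after $s_0=0$. Set

$$K=[0,1],\quad F=\frac{k+s}2,\quad k_0=\frac12,\quad u(a)=a,\quad g=-1,\quad r=-(1+k)a+\psi(k,s,a),$$

where $\psi$ is the perturbation. A1 and A2 are immediate. A3 holds because $k_t$ is always an odd multiple of $2^{-t-1}$.

Every plan is feasible, and capital is exogenous. So $P_0+\mu U_0$ is maximized by choosing $a_t=1$ exactly when $h_{s_t}(k_t)<\mu$, where

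$$h_s(k)=1+k+\psi(k,s,0)-\psi(k,s,1).$$

Taking $\gamma=0$ in (2) shows that $W$ is at most this maximum. The plan is therefore tight, and $V=V^{MM}$ at the promise $U(\mu)$ which it delivers. By Lemma 1(c), $U(\mu)$ is a subgradient of $W(k_0,s_0,\cdot)$, so for $\mu>0$ it lies in $[w_0,\bar w]$.

The function $h_0$ is positive, strictly increasing and $2$-Lipschitz. For $t\ge1$, $k_t$ is independent of $s_t$ and uniform on the points $(j+1/4)2^{1-t}$, $0\le j<2^{t-1}$. Take $\mu<\mu'$ in the interval $h_0([0,1])$, and let $t$ be the least integer with $2^{2-t}\le\mu'-\mu$. The interval $h_0^{-1}([\mu,\mu'))$ contains one of those points. Hence

$$U(\mu')-U(\mu)\ \ge\ (\beta/2)^t\ \ge\ \big((\mu'-\mu)/8\big)^{1/\rho}.$$

The inverse of $U$ is thus a $\rho$-Hölder map from these promises onto an interval. They must have dimension at least $\rho$. $\square$

Since $\rho\to1$ as $\beta\to1$, the exceptional null set in part (ii) can have dimension arbitrarily close to one.

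Nor can the perturbation be dropped from Proposition 1. Let $\beta\ge1/2$, $A=\{0,1\}$, $u(a)=a$ and $g=-1$, with no shocks. Let $k=(x,z,q)$, where $x,z\ge0$, $(1-\beta)x+z\le1$ and $q\in[0,1]$. Set

$$F(k,a)=\Big(x+za,\ \beta z,\ \frac{q+a}2\Big),\qquad k_0=\Big(0,1,\frac12\Big),\qquad r=-a(2x+z).$$

The coordinate $q$ alone ensures A2 and A3, as the appendix verifies. Since $z_t=\beta^t$, we have $\beta^tr(k_t,a_t)=x_t^2-x_{t+1}^2$ and $x_t\to U_0$. Every plan therefore has $P_0=-U_0^2$. For $\beta\ge1/2$ the sums $\sum\beta^ta_t$ fill $[0,\bar w]$. Hence $V(w)=V^{MM}(w)=-w^2$ on that interval. The frontier is strictly concave although there are only two actions, and all three conclusions fail. By Proposition 1, almost every small perturbation restores them.

## 5 Conclusion

MP show that the recursive saddle point method can return wrong policies together with the right value. In the class studied here, the linear pieces behind their result generically cover almost all binding promises, and at almost all of them the value itself cannot be attained without lotteries. Neither patience nor finitely valued shocks remove the gap.

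The result has limits. It gives no lower bound on the size of the gap, which may be small. It varies the initial promise while holding the default value fixed. It also requires all choices to be discrete, so it does not cover models with divisible consumption. The perturbation and A3 cannot be dispensed with, as Section 4.2 and the appendix show. We do not know whether A2 is needed once A3 holds.

## 6 References

BERNARD, P. AND G. CONTRERAS (2008): "A Generic Property of Families of Lagrangian Systems"; *Annals of Mathematics*, Vol. 167.

BLOISE, G. AND P. SICONOLFI (2022): "A Negishi Approach to Recursive Contracts"; *Econometrica*, Vol. 90.

BOWEN, R. (1971): "Entropy for Group Endomorphisms and Homogeneous Spaces"; *Transactions of the American Mathematical Society*, Vol. 153.

COLE, H. AND F. KUBLER (2012): "Recursive Contracts, Lotteries and Weakly Concave Pareto Sets"; *Review of Economic Dynamics*, Vol. 15.

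FEINBERG, E. AND A. PIUNOVSKIY (2019): "Sufficiency of Deterministic Policies for Atomless Discounted and Uniformly Absorbing MDPs with Multiple Criteria"; *SIAM Journal on Control and Optimization*, Vol. 57.

FUDENBERG, D. AND E. MASKIN (1991): "On the Dispensability of Public Randomization in Discounted Repeated Games"; *Journal of Economic Theory*, Vol. 53.

HUNT, B., T. SAUER AND J. YORKE (1992): "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces"; *Bulletin of the American Mathematical Society*, Vol. 27.

MARCET, A. AND R. MARIMON (1999): "Recursive Contracts"; *Universitat Pompeu Fabra WP* 337.

MARCET, A. AND R. MARIMON (2019): "Recursive Contracts"; *Econometrica*, Vol. 87.

MARIMON, R. AND J. WERNER (2021): "The Envelope Theorem, Euler and Bellman Equations, without Differentiability"; *Journal of Economic Theory*, Vol. 196.

MESSNER, M. AND N. PAVONI (2004): "On the Recursive Saddle Point Method"; *IGIER Working Paper* 255.

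PAVONI, N., C. SLEET AND M. MESSNER (2018): "The Dual Approach to Recursive Optimization: Theory and Examples"; *Econometrica*, Vol. 86.

SHEN, C., F. KÜBLER AND Z. ZHOU (2026): "Recursive Contracts in Non-Convex Environments"; arXiv:2511.20303.

SORIN, S. (1986): "On Repeated Games with Complete Information"; *Mathematics of Operations Research*, Vol. 11.

## 7 Appendix

Here we give an instance that needs no random perturbation. Take the nonconcave example of MP and keep the two transfers which the method selects there. Thus $A=\{0,1\}$, $u(a)=a^2=a$, and there are no shocks. Let $\beta>1/2$ and $g=b/(1-\beta)$ with $0<b\le2-1/\beta$; our $b$ is their $b^2$. Add a stock which makes a transfer slightly more expensive after recent transfers:

$$r(k,a)=y-(1+\varepsilon k)a,\qquad k_{t+1}=\frac{k_t+a_t}2,\qquad k_0=\frac12,\qquad K=[0,1].$$

**Proposition 3.** *If $\varepsilon=0$, then $V=V^{MM}$ on $[g,\bar w]$. If $\varepsilon>0$, then $V(w)<V^{MM}(w)$ whenever $(1+\varepsilon)g<w<\bar w$, except on a set of Hausdorff dimension zero.*

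**Proof.** Given $w\in[g,\bar w]$, set $x_0=(1-\beta)w$. Choose $a_t=0$ if $x_t\le\beta$ and $a_t=1$ otherwise, and put

$$x_{t+1}=\frac{x_t-(1-\beta)a_t}{\beta}.$$

Since $b\le2-1/\beta$, the sequence stays in $[b,1]$. So $U_t=x_t/(1-\beta)$, and the plan is feasible with $U_0=w$. Its payoff is at least $y/(1-\beta)-(1+\varepsilon)w$. On the other hand, taking $\gamma=0$ in (2) gives $W(k_0,1)\le y/(1-\beta)$.

For $\varepsilon=0$ these two bounds prove the first claim. For general $\varepsilon$, the plan with $w=g$ and convexity give

$$w_0\le W(k_0,1)-W(k_0,0)\le(1+\varepsilon)g,$$

so the promises in the second claim are binding.

A1 holds because $b\le2-1/\beta<\beta$. A2 holds by the argument of Section 2, because $1/2$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. A3 holds because $k_t$ is an odd multiple of $2^{-t-1}$.

Let $\varepsilon>0$. Induction on the iterates of $\mathcal T$ shows that $W$ is nonincreasing in $k$, with Lipschitz constant at most $\varepsilon/(1-\beta/2)$. Therefore $G_1$ falls in $k$ at a rate of at least $\varepsilon$, while $G_0$ falls at a rate of at most $\varepsilon\beta/(2-\beta)<\varepsilon$. So $G_1-G_0$ is strictly decreasing in $k$, and at most one level is tied at each $\mu$.

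This is the conclusion of Lemma 2 with $m=2$. The proof of Proposition 1 used nothing else about the perturbation, and its part (iii) gives the second claim. $\square$

If the stock is removed altogether, so that $K$ is a single point, then A1 and A2 hold and A3 fails. A small perturbation then changes only $y$ and the positive cost of a transfer. The proof of the first claim still applies, with the weight equal to that cost. Hence parts (ii) and (iii) of Proposition 1 are false without A3.
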